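# The Exact Price of Decentralization for Subgradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best worst-case error achievable by a decentralized method in $K$ iterations, each made of one subgradient evaluation and one communication step. The local functions are convex and $B$-Lipschitz, the initial distance to a minimizer is at most $R$, and the non-principal eigenvalues of the communication matrix lie in $[-\lambda,\lambda]$. For $K\ge2$, we show that this error equals the centralized optimum $RB/\sqrt{K+1}$ if and only if $\lambda\le1/\sqrt2$. From this threshold up to $\lambda\approx0.81$, it equals $RB/(K+2\lambda\sqrt{1-\lambda^2})^{1/2}$. For all $\lambda<1$, we determine the number of iterations needed to reach a given accuracy, up to a factor that tends to one at high accuracy, uniformly in $\lambda$. One explicit method, which exchanges a single vector per iteration, gives all the upper bounds. The lower bounds hold for randomized methods with unrestricted messages.

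## I. Introduction

This paper asks how much a network has to cost in nonsmooth convex optimization, and in particular whether it can cost nothing.

We consider $N$ agents that minimize
$$f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d,$$
where $f_i$ is known only to agent $i$, is convex, and has subgradients bounded by $B$. All agents start from a point $x^0$ within distance $R$ of a minimizer $x^*$. They communicate through a matrix $W$ in the class $\mathcal W_\lambda$ of symmetric matrices with $W\mathbf 1=\mathbf 1$ whose eigenvalues on $\mathbf 1^\perp$ lie in $[-\lambda,\lambda]$, where $0\le\lambda<1$. Negative entries are allowed.

This is the setting in which Colla and Hendrickx [1] computed the worst-case performance of decentralized gradient descent (DGD) [2], using a performance estimation problem (PEP). They measure the error at the average $x_{\rm av}$ of all iterates of all agents. For $K=10$ and $\lambda=0.92$, they obtain about $0.85\,RB$. A single agent with access to $f$ can guarantee $RB/\sqrt{K+1}\approx0.30\,RB$, and no better [3]. It is natural to ask how much of this difference is due to DGD and how much is forced by the class $\mathcal W_\lambda$. Known complexity bounds hold up to constant factors [4], so they cannot tell.

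Our contributions are as follows. We give a method that attains exactly the centralized optimum, for every $K$ and $N$, when $\lambda\le1/\sqrt2$. We prove that no method does so for a larger $\lambda$, and that ours remains exactly optimal up to $\lambda\approx0.81$. For slower networks, with condition number $\kappa=(1+\lambda)/(1-\lambda)$, we show that the network costs an additive number of iterations. At high accuracy, this number is $(\frac{2\ln2-1}{4}+o(1))\kappa$ as $\kappa\to\infty$. In the example above, our method guarantees $0.31\,RB$.

## II. Minimax performance over a spectral class

Agents $i$ and $j$ are *neighbors* if $i=j$ or $w_{ij}\ne0$.

**Definition 1 (Decentralized method).** At each iteration $k=0,\dots,K-1$, every agent $i$ chooses a point $x_i^k$ from the information it holds. It receives $f_i(x_i^k)$ and a subgradient $g_i^k$ at this point, and then sends arbitrary messages to its neighbors. The output $\hat x$ is any function of the answers received by all agents. The method may use shared randomness and may depend on $W,\lambda,d,K,R,B$ and $x^0$.

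As in [1] and [4, Algorithm 2], the output may thus combine the data of all agents, and this last operation is not counted. Our method uses it only to form one average.

Let $\mathcal E(K,\lambda)$ be the infimum over all methods of the worst value of $\mathbb E f(\hat x)-f(x^*)$, for $R=B=1$. The worst case is taken over $N$, $d$, $W\in\mathcal W_\lambda$, the local functions and the choice of subgradients. By scaling, the value for general $R$ and $B$ is $RB\,\mathcal E(K,\lambda)$. We write
$$\omega=\sqrt{1-\lambda^2},\qquad \kappa=\frac{1+\lambda}{1-\lambda},\qquad c_*=\frac{2\ln2-1}{4}\approx0.0966 .$$
The function $\omega(\omega+\lambda)-\lambda$ is decreasing on $[1/\sqrt2,1]$. We denote its zero by $\bar\lambda\approx0.8128$.

**Theorem 1 (Exact values).** *Let $K\ge2$. Then*
$$\mathcal E(K,\lambda)=\begin{cases}(K+1)^{-1/2}&\text{if }0\le\lambda\le1/\sqrt2,\\[1mm] \big(K+2\lambda\sqrt{1-\lambda^2}\big)^{-1/2}&\text{if }1/\sqrt2\le\lambda\le\bar\lambda.\end{cases}$$
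*Moreover, $\mathcal E(K,\lambda)>(K+1)^{-1/2}$ for every $\lambda>1/\sqrt2$.*

**Theorem 2 (Sharp iteration complexity).** *For $\varepsilon\in(0,1)$ and $\lambda\in[0,1)$, let $K^*$ be the least $K$ such that $\mathcal E(K,\lambda)\le\varepsilon$. Define*
$$\mathcal K_\kappa(\varepsilon)=\begin{cases}-\dfrac\kappa2\ln\Big(1-\dfrac1{\varepsilon\sqrt\kappa}\Big)&\text{if }\varepsilon\ge2/\sqrt\kappa,\\[3mm] \dfrac1{\varepsilon^2}+c_*\kappa&\text{if }\varepsilon\le2/\sqrt\kappa.\end{cases}$$
*Then*
$$\mathcal K_\kappa(\varepsilon)-25\sqrt{\kappa\ln\big(4\min\{\kappa,1/\varepsilon\}\big)}\ \le\ K^*\ \le\ \lceil\mathcal K_\kappa(\varepsilon)\rceil .$$

Since $\mathcal K_\kappa(\varepsilon)\ge\sqrt\kappa/(2\varepsilon)$, the ratio $K^*/\mathcal K_\kappa(\varepsilon)$ is $1+O(\varepsilon\sqrt{\ln(4/\varepsilon)})$, uniformly in $\lambda$.

The proofs use the inverse form of this formula. For $\chi>0$, let
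$$\Psi_\chi(t)=\begin{cases}\chi(1-e^{-2t/\chi})^2&\text{if }0\le t\le\frac\chi2\ln2,\\ t-c_*\chi&\text{if }t\ge\frac\chi2\ln2.\end{cases}\tag{1}$$
This function is increasing, and $\Psi_\chi(\mathcal K_\chi(\varepsilon))=\varepsilon^{-2}$.

The closest earlier result is due to Scaman et al. [4], who built on [5], [6]. They proved that $\Theta(\varepsilon^{-2})$ subgradients per agent and $\Theta(\sqrt\kappa/\varepsilon)$ communication steps are necessary and sufficient, in a model that counts the two resources separately. Their method uses about $16/\varepsilon^2$ subgradients, and their lower bound on the error carries a factor $1/108$. Optimal orders are also known for time-varying networks [7]. For one communication step per subgradient, Theorems 1 and 2 replace the orders of [4] by exact values and sharp constants.

For a single agent, all exactly optimal fixed-step methods are characterized in [8]. For networks, PEP has been used to analyze and tune given methods [1], [9], [10]. For smooth strongly convex functions, some decentralized methods are known to recover the linear rate of gradient descent on well-connected networks [11], [12]. That rate is not the minimax one. We are not aware of an earlier method that is exactly minimax optimal over a spectral class with $\lambda>0$.

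## III. An optimal decentralized subgradient method

For a collection $u=(u_1,\dots,u_N)$ of local vectors, let $\bar u$ be their average and $u_\perp=(u_i-\bar u)_i$ the centered part. We write $(Wu)_i=\sum_jw_{ij}u_j$ and $\langle u,v\rangle=\frac1N\sum_i\langle u_i,v_i\rangle$. The subgradient bound gives
$$\|\bar g^k\|^2+\|g^k_\perp\|^2\le B^2.\tag{2}$$
The centralized analysis uses only the first term. Our method is built so that the second term pays for the whole effect of the disagreement between agents.

### A. The method

Take positive weights $\theta_0,\dots,\theta_K$ that sum to one, and set
$$S_k=\sum_{l=k}^K\theta_l^2,\qquad s_k=\frac{\theta_k}{\sqrt{S_k}},\qquad c_k=\sqrt{1-s_k^2},\qquad\alpha=\frac R{B\|\theta\|}.$$
Note that $c_k^2=S_{k+1}/S_k$. Starting from $x_i^0=x^0$ and $m^0=y^0=0$, the agents compute, for $k=1,\dots,K-1$,
$$\begin{aligned}p^k&=x^{k-1}-\alpha\theta_{k-1}g^{k-1},\\ m^k&=Wm^{k-1}+\theta_kp^k,\\ y^k&=Wm^k+c_k^2\,(y^{k-1}-m^{k-1}),\\ x^k&=(y^k-y^{k-1})/\theta_k.\end{aligned}\tag{3}$$
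They finish with $x^K=p^K=x^{K-1}-\alpha\theta_{K-1}g^{K-1}$, and the output is
$$x_{\rm av}=\sum_{k=0}^K\theta_k\bar x^k .$$
Only $m^k$ is communicated, since $Wm^{k-1}$ is stored from the previous iteration. The recursion applies a form of second-order averaging [13] to the weighted running sum $y^k$ of the iterates. With uniform weights, $x_{\rm av}$ is the average used in [1].

We call the weights *admissible* if
$$s_1\le s_2\le\dots\le s_{K-1}\le\omega .$$

**Lemma 1 (Disagreement).** *If the weights are admissible and $W\in\mathcal W_\lambda$, then*
$$\sum_{k=1}^{K-1}\|x^k_\perp\|^2+\frac{\|y_\perp^{K-1}\|^2}{\theta_K^2}\le\sum_{k=1}^{K-1}\|p^k_\perp\|^2 .$$

*Proof.* We decompose the centered parts in an orthonormal eigenbasis of $W$ on $\mathbf 1^\perp$, coordinate by coordinate. It then suffices to treat scalar sequences, with $W$ replaced by a number $\mu\in[-\lambda,\lambda]$.

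Let $q_k=m^k/\sqrt{S_{k+1}}$ and $\eta_k=y^k/\sqrt{S_{k+1}}$. The last three lines of (3) become
$$s_kp^k=c_kq_k-\mu q_{k-1},\qquad \eta_k-c_k\eta_{k-1}=\mu q_k-c_kq_{k-1},\qquad s_kx^k=c_k\eta_k-\eta_{k-1}.$$
Expanding the squares gives
$$\begin{aligned}s_k^2\big((x^k)^2+\eta_k^2-\eta_{k-1}^2\big)&=(\eta_k-c_k\eta_{k-1})^2=(\mu q_k-c_kq_{k-1})^2\\&=s_k^2(p^k)^2-(c_k^2-\mu^2)(q_k^2-q_{k-1}^2).\end{aligned}$$
With $b_k=(1-\mu^2)/s_k^2-1$, this reads
$$(p^k)^2-(x^k)^2=\eta_k^2-\eta_{k-1}^2+b_k(q_k^2-q_{k-1}^2).\tag{4}$$
Admissibility gives $b_1\ge\dots\ge b_{K-1}\ge0$. Since $q_0=0$, summation by parts shows that $\sum_kb_k(q_k^2-q_{k-1}^2)\ge0$. We conclude by summing (4), using $\eta_0=0$ and $\eta_{K-1}=y^{K-1}/\theta_K$. ∎

**Proposition 1 (Performance of the method).** *If the weights are admissible and $W\in\mathcal W_\lambda$, then*
$$f(x_{\rm av})-f(x^*)\le RB\,\|\theta\| .$$

*Proof.* For the analysis only, let $g_i^K$ be a subgradient of $f_i$ at $x_{\rm av}$. By convexity, for $k<K$,
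$$f_i(x_{\rm av})-f_i(x^*)\le\langle g_i^K,x_{\rm av}-x_i^k\rangle+\langle g_i^k,x_i^k-x^*\rangle .$$
The same inequality holds for $k=K$ with $\bar x^K$ in place of $x_i^K$. We average over $i$ and sum with the weights $\theta_k$. The terms $\theta_k\langle\bar g^K,x_{\rm av}-\bar x^k\rangle$ sum to zero, and $\sum_{k<K}\theta_kx_\perp^k=y_\perp^{K-1}$ because $x^0_\perp=0$. Therefore
$$f(x_{\rm av})-f(x^*)\le\sum_{k=0}^K\theta_k\langle\bar g^k,\bar x^k-x^*\rangle+\sum_{k=0}^{K-1}\theta_k\langle g_\perp^k,x_\perp^k\rangle-\langle g_\perp^K,y_\perp^{K-1}\rangle.\tag{5}$$

Averaging (3) over the agents gives $\bar y^k=\bar m^k$ by induction. Hence $\bar x^k=\bar p^k=\bar x^{k-1}-\alpha\theta_{k-1}\bar g^{k-1}$. Telescoping $\|\bar x^k-x^*\|^2$ then bounds the first sum in (5) by
$$\frac{R^2}{2\alpha}+\frac\alpha2\sum_{k=0}^K\theta_k^2\|\bar g^k\|^2 .$$
For the other terms, we have
$$\theta_k\langle g_\perp^k,x_\perp^k\rangle=\frac{\|x_\perp^k\|^2-\|p_\perp^{k+1}\|^2}{2\alpha}+\frac\alpha2\theta_k^2\|g_\perp^k\|^2,$$
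$$-\langle g_\perp^K,y_\perp^{K-1}\rangle\le\frac{\|y_\perp^{K-1}\|^2}{2\alpha\theta_K^2}+\frac\alpha2\theta_K^2\|g_\perp^K\|^2 .$$
By Lemma 1, the terms in $x_\perp$, $p_\perp$ and $y_\perp$ have a nonpositive sum. By (2), the error is thus at most $R^2/(2\alpha)+\alpha B^2\|\theta\|^2/2=RB\|\theta\|$. ∎

### B. Choice of the weights

For $n\ge0$, the function $s\mapsto s+n\sqrt{1-s^2}$ increases from $n$ at $s=0$ to its maximum $\sqrt{1+n^2}$ at $s=(1+n^2)^{-1/2}$. Let $T(n)$ be its maximum on $[0,\omega]$. Then $T$ is nondecreasing, $T(n)\ge n$, and
$$T(n)\ge\omega+\lambda n,\qquad T(n)^2=n^2+1\ \text{ if } n\ge\lambda/\omega.\tag{6}$$

We set $n_K=s_K=1$ and, going backwards,
$$s_k=\min\{\omega,(1+n_{k+1}^2)^{-1/2}\},\qquad n_k=s_k+c_kn_{k+1},\tag{7}$$
except that the cap $\omega$ is omitted for $k=0$. We take $\theta_k$ proportional to $s_k\prod_{l<k}c_l$.

These weights have the prescribed values of $s_k$. They are admissible because $n_k\ge n_{k+1}$. Backward induction gives $\sum_{l\ge k}\theta_l=n_k\sqrt{S_k}$, so $\|\theta\|=1/n_0$. Proposition 1 yields
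$$\mathcal E(K,\lambda)\le1/n_0\le1/T^K(1).\tag{8}$$

*Proof of the upper bounds in Theorem 1.* If $\lambda\le1/\sqrt2$, then $1\ge\lambda/\omega$, and (6) gives $T^K(1)^2=K+1$. The weights are uniform in this case. If $1/\sqrt2\le\lambda\le\bar\lambda$, then $T(1)=\omega+\lambda\ge\lambda/\omega$. Hence $T^K(1)^2=(\omega+\lambda)^2+K-1=K+2\lambda\omega$. ∎

*Proof of the upper bound in Theorem 2.* We have $\omega/(1-\lambda)=\sqrt\kappa$ and $\lambda=\frac{\kappa-1}{\kappa+1}\le e^{-2/\kappa}$. Since $1\ge\omega$, (6) gives
$$T^j(1)\ge\omega(1+\lambda+\dots+\lambda^j)\ge\sqrt\kappa\,\big(1-e^{-2(j+1)/\kappa}\big).$$
Let $t_0=\frac\kappa2\ln2$. If $K\le t_0$, this shows that $T^K(1)^2\ge\Psi_\kappa(K)$. If $K>t_0$, we take $j=\lfloor t_0\rfloor$ and obtain $T^j(1)\ge\sqrt\kappa/2\ge\lambda/\omega$. Then $T^K(1)^2\ge\kappa/4+K-t_0=\Psi_\kappa(K)$. In both cases, $\mathcal E(K,\lambda)\le\Psi_\kappa(K)^{-1/2}$, which is at most $\varepsilon$ when $K\ge\mathcal K_\kappa(\varepsilon)$. ∎

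## IV. Worst-case instances

### A. Chains

Our instances are built from maxima of affine functions, hidden by a random rotation. This device is classical in parallel oracle complexity [14], [15]. We need a version that follows the knowledge of each agent and loses no constant factor.

**Definition 2 (Chain).** A chain on $W$ consists of a finite set $\mathcal C$ of coordinates and, for each agent $i$ and each $k=0,\dots,K$, a set $\mathcal C_i^k\subseteq\mathcal C$ and a vector $v_i^k\in\mathbb R^{\mathcal C}$, such that

1. $v_i^l$ and $v_i^k$ agree on $\mathcal C_i^k$ whenever $l>k$;
2. $\mathcal C_j^k\cup\operatorname{supp}v_j^k\subseteq\mathcal C_i^{k+1}$ whenever $i,j$ are neighbors and $k<K$;
3. the average $\bar v^K$ vanishes on $\bigcup_i\mathcal C_i^K$.

The set $\mathcal C_i^k$ contains the coordinates that agent $i$ may know after $k$ iterations.

**Lemma 2 (Lower bound from a chain).** *Consider a chain on $W\in\mathcal W_\lambda$ and a vector $z\in\mathbb R^{\mathcal C}$. Suppose that $\|v_i^k\|\le G$ and $\langle v_i^k,z\rangle\ge\ell_i$ for all $i,k$, where $\bar\ell>0$. Then*
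$$\mathcal E(K,\lambda)\ge\frac{\bar\ell}{G\|z\|}.$$

*Proof.* Fix a small $\delta>0$. Rescaling the data does not change the ratio, so we may assume $\|z\|=1$ and $G=1-\delta$. Let $U$ be a uniformly random $d\times|\mathcal C|$ matrix with orthonormal columns. Take $x^0=0$ and
$$f_i(x)=\max\Big\{h_i(x),\ \max_{0\le k\le K}\big(\langle Uv_i^k,x\rangle-k\delta\big)\Big\},\qquad h_i(x)=-\ell_i+(\|x\|-1)_+ .$$
Each $f_i$ is convex and $1$-Lipschitz, and attains its minimum $-\ell_i$ at the unit vector $x^*=-Uz$. The oracle returns a subgradient of the first maximal piece in the order $h_i,0,\dots,K$, with a fixed selection for $h_i$. If $\|x\|>2/\delta$, then $h_i(x)\ge\|x\|-2>G\|x\|$, so $h_i$ is positive and is the only maximal piece.

Fix the random seed of the method. Consider the *truncated run*, in which the pieces of index $l>k$ are deleted when answering at iteration $k$. In this run, all that agent $i$ knows after $k$ iterations is a function of the columns of $U$ indexed by $\mathcal C_i^k$. This follows by induction from property 2, because the answer to agent $j$ at iteration $k$ involves only the columns in $\mathcal C_j^k\cup\operatorname{supp}v_j^k$. Likewise, the output is a function of the columns in $\bigcup_i\mathcal C_i^K$.

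Let $x$ be a query or the output of the truncated run, and let $\mathcal S$ be the corresponding set of columns. Given these columns, any other column $u$ is uniform on the unit sphere of their orthogonal complement. Hence
$$\mathbb E\big[\langle u,x\rangle^2\,\mathbb 1_{\|x\|\le2/\delta}\big]\le\frac4{\delta^2(d-|\mathcal C|)} .$$
With probability $1-o(1)$ as $d\to\infty$, uniformly in the seed, each of these $NK+1$ points therefore satisfies
$$\|x\|>2/\delta\qquad\text{or}\qquad\|(U^Tx)_{\mathcal C\setminus\mathcal S}\|\le\delta/2 .$$

Assume this event, and consider a query at iteration $k$. In the first case, only $h_i$ is maximal. In the second case, property 1 gives $\langle v_i^l-v_i^k,U^Tx\rangle<\delta$ for $l>k$, so piece $l$ is strictly below piece $k$. No deleted piece is ever maximal, and the true run coincides with the truncated run.

For the output, either $f(\hat x)>0$, or property 3 gives
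$$f(\hat x)\ge\langle\bar v^K,U^T\hat x\rangle-K\delta\ge-(K+1)\delta .$$
The error is always nonnegative, so its mean over $U$ and the seed is at least $(1-o(1))(\bar\ell-(K+1)\delta)$. Some fixed $U$ gives at least this expected error. We let $d\to\infty$ and then $\delta\to0$. ∎

Let $e_0,\dots,e_K$ denote coordinate vectors. The chain $v_i^k=e_k$, $\mathcal C_i^k=\{0,\dots,k-1\}$, with $z=\sum_ke_k$, recovers the centralized bound $\mathcal E(K,\lambda)\ge(K+1)^{-1/2}$. This completes Theorem 1 for $\lambda\le1/\sqrt2$.

### B. Networks just above the threshold

We modify the last three vectors of this chain. At iteration $K-2$, one group of agents discovers an extra coordinate. A second group, not adjacent to the first, cannot learn it before its last query. The following matrices allow the two groups to be as large as Haemers' separation inequality [16] permits.

**Lemma 3.** *Let $P,Q\subset\{1,\dots,n\}$ be disjoint sets with densities $p,q>0$ such that*
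$$\nu^2:=\frac{pq}{(1-p)(1-q)}\le\lambda^2 .$$
*There is an $n\times n$ matrix $W_0\in\mathcal W_\lambda$ whose $P\times Q$ block is zero.*

*Proof.* Let $u,v$ be the centered indicators of $P,Q$, scaled to unit Euclidean norm. Then $u^Tv=-\nu$, with $0<\nu<1$. Let $w=(u+v)/\|u+v\|$ and $H=I-2ww^T$, so that $Hv=-u$ and $H\mathbf 1=\mathbf 1$. Set
$$W_0=(1-\nu)\mathbf 1\mathbf 1^T/n+\nu H .$$
Its eigenvalues on $\mathbf 1^\perp$ are $\pm\nu$. Its $P\times Q$ block is constant, because $w$ is constant on $P$ and on $Q$. The entries of this block sum to $n\big(pq-\nu\sqrt{p(1-p)q(1-q)}\big)=0$. ∎

*Proof of the remaining lower bounds in Theorem 1.* Let $1/\sqrt2<\lambda\le\bar\lambda$, and set
$$a=\omega(\omega+\lambda),\quad b=\lambda(\omega+\lambda),\quad\gamma=\frac{1-a}{\omega^2},\quad\beta=1-\gamma(1+a)=\frac{a^2-\lambda^2}{\omega^2}.$$
We have
$$1-a=\lambda(\lambda-\omega),\qquad b-1=\omega(\lambda-\omega),\qquad\lambda a=\omega b.\tag{9}$$
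Thus $\gamma>0$ because $\lambda>1/\sqrt2$, and $\beta\ge0$ because $\lambda\le\bar\lambda$.

*The network.* Let $p_*=1/(1+a)$ and $q_*=\lambda^2a/(1+\lambda^2a)$. These densities give $\nu=\lambda<1$, and in particular $p_*+q_*<1$. Choose positive rationals $p\le p_*$ and $q\le q_*$, and take $P,Q,W_0$ as in Lemma 3.

The agents are the words $i\in\{1,\dots,n\}^M$, and $W=W_0^{\otimes M}\in\mathcal W_\lambda$. If $i,j$ are neighbors and $j_r\in P$, then $i_r\notin Q$.

Call a word *typical* if the frequencies of $P$ and $Q$ among its letters are within $M^{-1/3}$ of $p$ and $q$. The fraction of typical words tends to one as $M\to\infty$. Let $\zeta=\mathbb 1_Q/q$, and let $\hat\zeta$ be the average of $\zeta(i_r)$ over the typical words. By symmetry, $\hat\zeta$ does not depend on $r$, and so it tends to one. Define three functions of a letter:
$$u_0=\mathbb 1_P/p,\qquad u_2=-\omega^2(\zeta-\hat\zeta),\qquad u_1=u_2+\zeta .$$

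*The chain.* The coordinates are $e_0,\dots,e_K$ and $e'_1,\dots,e'_M$. Atypical agents have $v_i^k=0$ and $\ell_i=0$. Typical agents have $v_i^k=e_k$ for $k\le K-3$, and
$$v_i^{K-2+t}=\sqrt{\beta_t}\,e_{K-2+t}+\sqrt{\gamma/M}\,\sum_{r=1}^Mu_t(i_r)\,e'_r,\qquad t=0,1,2,$$
where $(\beta_0,\beta_1,\beta_2)=(\beta,\beta/a,1/b)$. The set $\mathcal C_i^k$ consists of $e_0,\dots,e_{k-1}$, together with the $e'_r$ such that $i_r\notin Q$ if $k=K-1$, and with all the $e'_r$ if $k=K$.

Property 1 holds because $u_1=u_2$ outside $Q$. Property 2 holds because $u_0$ is supported on $P$. Property 3 holds by the choice of $\hat\zeta$.

*The bound.* Take
$$z=\sum_{k\le K-3}e_k+\sqrt\beta\,e_{K-2}+\sqrt{a\beta}\,e_{K-1}+\sqrt b\,e_K+(1+a)\sqrt{\gamma/M}\,\sum_re'_r .$$
Since $\beta+\gamma(1+a)=1$, we have $\|z\|^2=K-1+a+b=K+2\lambda\omega$.

Let $M\to\infty$ and then $(p,q)\to(p_*,q_*)$. Uniformly over typical words, the averages of $u_0,u_1,u_2$ along the word tend to $1,1,0$. The averages of their squares tend to $1+a$, $1+\lambda^2/a$ and $\omega^4/(\lambda^2a)$. Hence every $\langle v_i^k,z\rangle$ tends to one. The last three squared norms tend to
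$$\beta+\gamma(1+a)=1,\qquad\frac\beta a+\gamma\Big(1+\frac{\lambda^2}a\Big)=\frac{1-\gamma\omega^2}a=1,\qquad\frac1b+\frac{\gamma\omega^4}{\lambda^2a}=1,$$
where the last equality uses (9). We can thus apply Lemma 2 with $G\to1$ and $\bar\ell\to1$, which gives $\mathcal E(K,\lambda)\ge(K+2\lambda\omega)^{-1/2}$.

Finally, $2\lambda\omega<1$ for $\lambda>1/\sqrt2$, and the classes $\mathcal W_\lambda$ increase with $\lambda$. This proves the last statement of Theorem 1. ∎

### C. Slow networks

For large $\kappa$, we use coordinates that reach different agents at different times. What matters is the variance of these times. The largest variance of a $1$-Lipschitz function on a graph is known as its spread constant [17]. On the hypercube, it has exactly the size needed to match our method.

Let the agents be the $N=2^D$ vertices of $\{0,1\}^D$, where $1\le D\le\kappa$. Let $w_{ij}=1/(D+1)$ if $i$ and $j$ differ in at most one position, and $w_{ij}=0$ otherwise. The eigenvalues on $\mathbf 1^\perp$ are $1-2r/(D+1)$ for $r=1,\dots,D$, so $W\in\mathcal W_\lambda$.

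**Proposition 2 (Hypercube bound).** *Let $\varphi:\{0,1\}^D\to\{0,\dots,L\}$ differ by at most one between neighbors, and have variance $\sigma^2>0$ under the uniform distribution. With $\chi=4\sigma^2$,*
$$\mathcal E(K,\lambda)\ge\Psi_\chi(K+7L)^{-1/2}.$$

*Proof.* Write $\Psi=\Psi_\chi$ and $\rho(t)=\max\{1/2,e^{-2t/\chi}\}$. From (1),
$$\Psi'(t)=4\rho(t)(1-\rho(t)),\qquad\Psi(t)=\Psi'(t)\int_0^t\frac{du}{2\rho(u)}.\tag{10}$$
In particular, $\Psi$ is convex. Let $M=K+2L$ and, for $0\le j\le M$,
$$\rho_j=\rho(M-j),\qquad A_j=1-(2\rho_j-1)^2,\qquad\gamma_j=\frac{\sqrt{2\rho_j(2\rho_j-1)}}\sigma .$$
The sequence $\rho_j$ is nondecreasing, and $A_0=\Psi'(M)$. For $j<M$, we have
$$\gamma_j^2\le A_j-A_{j+1}.\tag{11}$$
This is clear if $\rho_j=1/2$. Otherwise, it follows from $\rho_{j+1}-\rho_j\ge\rho_j/(2\sigma^2)$ and $A_j-A_{j+1}\ge4(2\rho_j-1)(\rho_{j+1}-\rho_j)$.

*The chain.* The coordinates are $e_0,\dots,e_K$ and $e_{j,w}$, for $0\le j<K+L$ and $w\in\{0,1\}^D$. The set $\mathcal C_i^k$ consists of $e_0,\dots,e_{k-1}$ and of the $e_{j,w}$ with
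$$j<k+\varphi(i\oplus w),$$
where $\oplus$ is addition modulo 2. With $\psi=(\varphi-\mathbb E\varphi)/\sigma$, let
$$v_i^k=\sqrt{A_{k+L}}\;e_k+\frac1{\sqrt N}\sum_{j,w}\gamma_j\,\psi(i\oplus w)\,e_{j,w}.$$
Here the sum is restricted to $\mathcal C_i^k$ if $k<K$, and runs over all pairs if $k=K$.

Property 1 holds by construction. Property 2 holds because $\varphi$ differs by at most one between neighbors, and property 3 because $\mathbb E\psi=0$. Only indices $j<k+L$ appear in $v_i^k$, and $\mathbb E\psi^2=1$. Hence (11) gives $\|v_i^k\|^2\le A_0$.

*The inner products.* Take $z=\sum_kY_ke_k+N^{-1/2}\sum_{j,w}X_je_{j,w}$, where
$$X_j=\sqrt{1-\frac1{2\rho_j}},\qquad Y_k=\frac{2(1-\rho_k)}{\sqrt{A_{k+L}}}\quad(k<K),\qquad Y_K=\frac1{\sqrt{A_{K+L}}}.$$
Then $\sigma\gamma_jX_j=2\rho_j-1$, and $\langle v_i^K,z\rangle=1$.

For an integer $t$, let $\pi_t=\sigma^{-1}\mathbb E[\psi\,\mathbb 1_{\varphi>t}]$. This number is nonnegative, as a covariance of two nondecreasing functions of $\varphi$. It vanishes unless $0\le t<L$, and $\sum_t\pi_t=\sigma^{-1}\mathbb E[\psi\varphi]=1$. Hence, for $k<K$,
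$$\langle v_i^k,z\rangle=2(1-\rho_k)+\sum_{t=0}^{L-1}\pi_t\,(2\rho_{k+t}-1)\ge1 .$$

*The norm of $z$.* Let $d_j=1-\rho_j\in[0,1/2]$. The function $1-\rho(t)$ is nondecreasing, concave and zero at $t=0$. For $k<K$ we have $M-k\le2(M-k-L)$, and thus $d_k\le2d_{k+L}$. It follows that
$$Y_k^2=\frac1{\rho_{k+L}}\Big(d_k+\frac{d_k}{d_{k+L}}(d_k-d_{k+L})\Big)\le\frac{d_k}{\rho_k}+4(d_k-d_{k+L}).$$
We also have $X_k^2+d_k/\rho_k=1/(2\rho_k)$ and $\sum_{k<K}(d_k-d_{k+L})\le L/2$. The $L$ remaining terms $X_j^2$, with $j\ge K$, sum to at most $L/2$.

Since $\chi\le L^2$, we have $d_{K+L}\ge\min\{1/2,1-e^{-2/L}\}\ge1/(2L)$. Therefore $Y_K^2\le1/(2d_{K+L})\le L$. Altogether,
$$\|z\|^2\le\sum_{k<K}\frac1{2\rho_k}+\frac72L\le\int_0^M\frac{du}{2\rho(u)}+5L,$$
because the integrand is nondecreasing and at most one. By (10) and convexity,
$$A_0\|z\|^2\le\Psi(M)+5L\,\Psi'(M)\le\Psi(K+7L).$$
Lemma 2, with $G^2=A_0$ and $\ell_i=1$, concludes the proof. ∎

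*Proof of the lower bound in Theorem 2.* Let
$$D=\lfloor\kappa\rfloor,\qquad m=\min\{\kappa,1/\varepsilon\},\qquad\Lambda=\sqrt{\kappa\ln(4m)},\qquad h=\Lambda/\sqrt2 .$$
We clip the Hamming weight to the interval $[\lfloor D/2-h\rfloor,\lceil D/2+h\rceil]$ and subtract the left endpoint. This gives a nonconstant function $\varphi$ as in Proposition 2, with $L\le\sqrt2\Lambda+2$. The interval is symmetric about $D/2$, so Hoeffding's inequality gives
$$\frac D4\ge\sigma^2\ge\frac D4-\int_{h^2}^\infty2e^{-2u/D}\,du\ge\frac D4-\frac D{4m}.$$
Thus $0\le D-\chi\le D/m$. Proposition 2 implies $K^*\ge\mathcal K_\chi(\varepsilon)-7L$.

It remains to compare $\mathcal K_\chi$ with $\mathcal K_\kappa$. The function $t\mapsto\mathcal K_t(\varepsilon)$ is continuous. With $x=1/(\varepsilon\sqrt t)$, its derivative is $-\frac12\ln(1-x)-\frac x{4(1-x)}$ if $x<1/2$, and $c_*$ if $x>1/2$. In both cases, it is at most $\min\{1/2,x\}$.

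Hence $\mathcal K_\kappa-\mathcal K_D\le1/2$. If $m=\kappa$, then also $\mathcal K_D-\mathcal K_\chi\le1/2$. If $m=1/\varepsilon$, then
$$\mathcal K_D-\mathcal K_\chi\le\frac{2(\sqrt D-\sqrt\chi)}\varepsilon\le\frac{2(D-\chi)}{\varepsilon\sqrt D}\le2\sqrt D .$$
In both cases, $\mathcal K_D-\mathcal K_\chi\le2\Lambda$. Since $\Lambda\ge\sqrt{\ln4}$, we obtain
$$\mathcal K_\kappa(\varepsilon)-K^*\le(7\sqrt2+2)\Lambda+14.5\le25\Lambda.\qquad∎$$

## V. Comparison with DGD

*A numerical example.* For the $5\times5$ grid considered in [1], $\lambda=0.92$. With $K=10$, recursion (7) gives $n_0^2\approx10.425$, so our method guarantees an error below $0.310\,RB$. The spectral bound reported in [1] for DGD with step-size $1/\sqrt K$ is about $0.85\,RB$, and the centralized optimum is about $0.302\,RB$. Almost all of the gap can therefore be avoided.

*Networks that cost nothing.* Suppose the nonzero Laplacian eigenvalues of a connected graph have ratio at most $3+2\sqrt2$. Subtracting a suitable multiple of the Laplacian from the identity gives a matrix in $\mathcal W_{1/\sqrt2}$, so the centralized optimum is attained on this graph. Such graphs can be large and sparse. Since $2\sqrt6/7<1/\sqrt2$, Friedman's theorem [18] shows that a random $7$-regular graph qualifies with probability tending to one.

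*Order of the two steps.* In DGD, the message sent at iteration $k$ does not depend on the oracle answer at that iteration. For methods with this property, the proof of Lemma 2 only needs $\mathcal C_j^k\cup\operatorname{supp}v_i^k\subseteq\mathcal C_i^{k+1}$ in property 2. The chain of Section IV-B satisfies this condition even on the complete graph. For $K\ge2$, such methods therefore cannot attain the centralized optimum, even at $\lambda=0$. It is essential that (3) communicates after evaluating the subgradient.

## VI. Conclusion

We have determined the minimax error over the class $\mathcal W_\lambda$ exactly for $\lambda\le\bar\lambda$, and the iteration complexity with its sharp constant for all $\lambda$. Decentralization costs nothing precisely when $\lambda\le1/\sqrt2$.

The exact error for $\lambda>\bar\lambda$ at a fixed horizon remains open. Our lower bounds use large dimensions and many agents. The matrices of Section IV-C are nonnegative, but those of Section IV-B may have negative entries, and we do not know whether the threshold changes when $W$ is required to be nonnegative.

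## References

[1] S. Colla and J. M. Hendrickx, "Automated worst-case performance analysis of decentralized gradient descent," arXiv:2103.14396, 2021.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, 2009.

[3] Y. Drori and M. Teboulle, "An optimal variant of Kelley's cutting-plane method," *Math. Program.*, 2016.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," arXiv:1806.00291, 2018.

[5] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[6] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," arXiv:1701.03961, 2017.

[7] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," arXiv:2405.18031, 2024.

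[8] A. Zoll and B. Grimmer, "A complete characterization of optimal subgradient methods for Lipschitz convex minimization," arXiv:2607.19240, 2026.

[9] S. Colla and J. M. Hendrickx, "Automatic performance estimation for decentralized optimization," *IEEE Trans. Autom. Control*, 2023.

[10] S. Colla and J. M. Hendrickx, "On the optimal communication weights in distributed optimization algorithms," arXiv:2402.05705, 2024.

[11] A. Sundararajan, B. Van Scoy, and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," *IEEE Trans. Control Netw. Syst.*, 2020.

[12] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601, 2026.

[13] S. Muthukrishnan, B. Ghosh, and M. H. Schultz, "First- and second-order diffusive methods for rapid, coarse, distributed load balancing," *Theory Comput. Syst.*, 1998.

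[14] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.

[15] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," *NeurIPS*, 2018.

[16] W. H. Haemers, "Interlacing eigenvalues and graphs," *Linear Algebra Appl.*, 1995.

[17] N. Alon, R. Boppana, and J. Spencer, "An asymptotic isoperimetric inequality," *Geom. Funct. Anal.*, 1998.

[18] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, 2008.
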